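# Conditions for Global Convergence of the Error-Gated Hebbian Rule in Principal and Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**The error-gated Hebbian rule (EGHR-β) of Isomura and Toyoizumi is a local learning rule for principal component analysis (PCA) and independent component analysis (ICA). Its existing guarantees concern the linear stability of particular fixed points. We prove global results for its averaged dynamics with independent, symmetrically distributed sources. The main result concerns β = 0 and an explicit, weakly nonlinear activation function. The input contains identically distributed sub-Gaussian signals, at least one per neuron, and any number of Gaussian or super-Gaussian noise sources. Under stated moment conditions, which admit uniform and all other sub-Gaussian generalized Gaussian signals, learning from almost every initial state ends with each neuron carrying a different signal and no noise. The admissible strength of the nonlinearity depends on the number of neurons, but not on the input dimension or the invertible mixing matrix. We also identify all global minima for matched generalized Gaussian priors of any exponent above two, in a class of noise that includes Gaussian scale mixtures. Finally, for mixing matrices with orthogonal columns, we give a gap condition for global PCA, with a sharp threshold when the kurtoses share a sign.**

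Blind source separation is the recovery of independent signals from their mixtures[1]. The classical rules for ICA[2,3] and PCA[4] change a synapse using quantities that are not available at that synapse. Isomura and Toyoizumi avoided this by multiplying a Hebbian term by a scalar that is broadcast to the network[5]. Their EGHR-β[6] also reduces dimension, and needs neither whitening nor plastic lateral connections.

Ref. [6] states that the stable states of this rule are principal subspaces for β near one and separated sub-Gaussian sources for β near zero. Its analysis gives linear stability conditions for three families of fixed points, while the absence of other ICA attractors is supported by simulations. Later studies treated multiple contexts[7] and rederived the PCA term for Gaussian inputs[8]. To our knowledge, convergence to separated sources from a random initial state has not been proved for this rule.

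Global results exist for other methods, including Oja's flow[9], a PCA network with lateral plasticity[10], and kurtosis-based extraction of one source from whitened data[11]. Closest to our analysis, Jin[12] showed that signed permutations are the only local maxima of the entrywise $\ell_4$ norm on the orthogonal group. The EGHR has no orthogonality constraint and must also choose which sources to keep. Moreover, Gaussian noise creates saddles with positive semidefinite Hessians, which linear stability analysis cannot exclude.

Here, we give global counterparts of all three cases of ref. [6]. The results and their limits are stated first, and the proofs follow in Methods.

## Results

**The model and its known fixed points.** The sources $s_1,\dots,s_M$ are independent. Throughout, they have even distributions, unit variance, finite moments of all orders, and kurtoses $\kappa_j=\langle s_j^4\rangle-3>-2$. The input is $\mathbf x=A\mathbf s$ with $A$ invertible, and the output is $\mathbf u=W\mathbf x\in\mathbb R^N$ with $N\le M$. For a prior $p_0$, let $E(\mathbf u)=-\sum_i\log p_0(u_i)$, shifted so that $E(0)=0$, and let $g=\nabla E$. The cost of ref. [6] is

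$$L=(1-\beta)\Big[\tfrac12\operatorname{Var}E-\langle E\rangle\Big]+\frac\beta8\operatorname{Var}\big(|\mathbf u|^2-|\mathbf x|^2\big),\qquad 0\le\beta\le1. \tag{1}$$

The EGHR-β is the flow $\dot W=-\partial L/\partial W$. At $\beta=0$, it reads

$$\dot W=\big\langle(1+\langle E\rangle-E(\mathbf u))\,g(\mathbf u)\,\mathbf x^T\big\rangle. \tag{2}$$

We write $K=WA$. Ref. [6] considers the following cases.

*Case 1.* The prior is the unit Gaussian, or $\beta=1$, and $A^TA=\operatorname{Diag}[\Lambda_j]$. Define

$$t_j=\beta(1+\kappa_j/2)\Lambda_j+1-\beta,\qquad d_j=\frac{t_j}{1+\kappa_j/2}.$$

For a set $S$ of $N$ sources, the matrices with

$$K^TK=\operatorname{Diag}[d_j\mathbf 1_{j\in S}] \tag{3}$$

are fixed points. Their linear stability condition is $d_i>t_j$ for all $i\in S$, $j\notin S$.

*Case 2.* At $\beta=0$, outputting $N$ sources that follow the prior is a fixed point. It is linearly stable for the generalized Gaussian prior $p_0\propto\exp(-b|s|^\alpha)$ with $\alpha>2$.

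*Case 3.* For small $\beta$, this fixed point moves by $O(\beta)$.

**Global convergence for PCA.** Equation (3) is presented in ref. [6] as a complete list of nonzero fixed points, but there are others. For example, take one neuron and two sources with equal nonzero kurtosis and nearly equal $\Lambda_j$. Equation (8) below then has a solution that mixes both sources. A similar proliferation of critical points is known for quadratic networks[13]. The following theorem accounts for all fixed points.

**Theorem 1.** *In Case 1, suppose that a set $S$ of $N$ sources satisfies*

$$\min(t_i,d_i)>\max(t_j,d_j)\qquad\text{for all } i\in S,\ j\notin S. \tag{4}$$

*Then, from almost every initial $W$, the EGHR-β converges to a matrix satisfying Eq. (3). If $\beta=1$, the limit of $W^TW$ is the projector onto the major principal subspace.*

*If all $\kappa_j\ge0$, Eq. (4) coincides with the linear stability condition. If all $\kappa_j<0$, $S$ is linearly stable, and Eq. (4) is strictly reversed for some pair, then a second set of sources is also linearly stable.*

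**Global convergence for ICA in noise.** We use the activation function

$$g(u)=(1+\gamma)u-\sigma(\gamma u),\qquad \sigma=\sin\ \text{ or }\ \sigma=\tanh, \tag{5}$$

applied to each output, with $\gamma>0$. This only selects the prior and leaves Eq. (2) unchanged. The tanh version is a low-gain form of the sub-Gaussian nonlinearity of extended infomax[14].

At least $N$ sources, called *signals*, follow a common law $p_s$. Its fourth and sixth moments are $m_4\in(1,3)$ and $m_6$. Define

$$\kappa=m_4-3,\qquad \mu=m_4+3-\frac{m_6-m_4}{m_4-1}.$$

All other sources are *noise*. For a fixed constant $c_0\ge1$, each noise source is either Gaussian or satisfies $\kappa_j\ge1/c_0$ and $\langle s_j^{12}\rangle\le c_0$.

**Theorem 2.** *Let $\beta=0$ and $\mu\ne0$. There is $\gamma_0>0$, depending only on $N$, $p_s$ and $c_0$, such that the following hold for $0<\gamma<\gamma_0$, every $M$, and every invertible $A$.*

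*(a) If $\mu>0$, there is $\rho>0$ such that the local minima of $L$ are exactly the states*

$$u_i=\pm\rho\,s_{\pi(i)},\qquad \pi(1),\dots,\pi(N)\ \text{distinct signals}. \tag{6}$$

*All of them are global minima and are exponentially stable.*

*(b) Let $\mu>0$, and assume $\mu\ge\frac32\kappa^2$ if Gaussian noise is present. Assume also that either $\sigma=\sin$ and every source has a finite exponential moment, or $\sigma=\tanh$ and every source is bounded. Then, from almost every initial $W$, Eq. (2) converges to a state of the form (6).*

*(c) If $\mu<0$ and $N\ge2$, no state that outputs nonzero multiples of $N$ distinct signals is a local minimum.*

The uniform law and all generalized Gaussian laws with exponent above two satisfy $\mu\ge\frac32\kappa^2>0$ (see Methods). Because $A$ is arbitrary, noise may dominate the input variance by any factor. Part (c) shows that the sign of $\mu$ is the correct threshold for these priors, and that negative kurtosis alone is insufficient. Indeed, adding rare large outliers to a uniform law can make $m_6$ arbitrarily large while barely changing $m_4$.

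The conclusion extends to Case 3.

**Corollary.** *Under the assumptions of Theorem 2(b), suppose that no source is Gaussian, and fix the sources, $A$ and $\gamma$. For all sufficiently small $\beta$, almost every trajectory converges to an exponentially stable state within $O(\beta)$ of Eq. (6). If $A^TA$ is diagonal, the limiting outputs are exact multiples of distinct signals.*

**Global optimality for matched priors.** The last result uses the priors of Case 2 and needs no small parameter.

**Theorem 3.** *Let $\beta=0$, and let $p_0\propto\exp(-b|s|^\alpha)$ have unit variance, with $2<\alpha<\infty$. Suppose that at least $N$ sources follow $p_0$. Suppose that every other source is a product $\tau_jz_j$ of independent variables, where $z_j$ is a unit-variance generalized Gaussian with exponent $\alpha_j\in[2,\alpha)$. Then*

$$L\ge-\frac N{2\alpha},$$

*with equality exactly when the outputs are, up to sign, $N$ distinct sources that follow $p_0$.*

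The other sources may, for example, be Gaussian or Laplace.

## Discussion

Under the assumptions of Theorem 2(b), one feedforward layer with one broadcast error removes noise and separates signals from almost every initial state. The proof identifies two mechanisms. The quadratic part of $E$ selects sub-Gaussian sources and forces the remaining columns of $K$ to vanish. The weak nonlinear part then fixes the rotation among the selected signals.

Two further ingredients handle Gaussian noise. Lemma 1 extends Jin's theorem[12] to rectangular matrices with a penalty on row norms. Lemma 2 shows that the remaining degenerate saddles attract only a null set. It uses a blow-up, as Achour, Hryniewicz and Westdickenberg did for non-strict saddles[15]. Their theorem does not cover our saddles, whose Hessians are nonzero and positive semidefinite.

The results have limits. Like the analysis of ref. [6], they concern averaged dynamics, and the ICA results assume identically distributed signals. We give no explicit value of $\gamma_0$ and no bound on the learning time. Theorem 3 does not exclude non-global local minima for its priors, and the uniform prior used in the simulations of ref. [6] is not covered.

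## Methods

Let $K_j$ be the $j$th column of $K$, and write $a_j=|K_j|^2$ and $H=KK^T$. Matrix norms are Frobenius norms. A *second-order point* is a fixed point at which the Hessian of $L$ is positive semidefinite. This property is the same in the coordinates $W$ and $K$.

**Facts from dynamical systems.** We use three published results.

(F1) A bounded trajectory $w(t)$ of a real-analytic gradient flow converges to a point $w_\infty$[16]. If it is nonconstant, $(w(t)-w_\infty)/|w(t)-w_\infty|$ also converges[17].

(F2) For a $C^2$ vector field, the initial states that converge to an equilibrium having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem and a countable covering[18,19].

(F3) Suppose that an equilibrium of a smooth vector field has no eigenvalue with positive real part. For any finite $k$, there is a locally invariant $C^k$ center manifold, tangent to the center subspace and containing all nearby equilibria. There is also a $C^1$ submersion from a neighborhood onto this manifold, which is the identity on it and maps trajectories to trajectories (ref. [20], Chapter 5).

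By (F1) and (F2), if $L$ is analytic and coercive, almost every trajectory converges to a second-order point.

**Proof of Theorem 1.** For symmetric $G$, we have $\operatorname{Var}(\mathbf s^TG\mathbf s)=2\|G\|^2+\sum_j\kappa_jG_{jj}^2$. Thus, up to a constant,

$$L=\tfrac14\|H\|^2+\sum_j\Big(\tfrac18\kappa_ja_j^2-\tfrac12t_ja_j\Big). \tag{7}$$

This polynomial is coercive because $\kappa_j>-2$. Its fixed points satisfy

$$HK_j=\lambda_jK_j,\qquad \lambda_j=t_j-\kappa_ja_j/2, \tag{8}$$

and its second derivative in a direction $V$ is

$$\sum_jV_j^T(H-\lambda_jI)V_j+\tfrac12\|KV^T+VK^T\|^2+\sum_j\kappa_j(K_j\cdot V_j)^2. \tag{9}$$

Let $K$ be a second-order point, $\nu$ the least eigenvalue of $H$, and $\Pi=K^TH^+K$ the projector onto the row space of $K$. Equation (8) gives $a_j=\lambda_j\Pi_{jj}$. Hence $\lambda_j=t_j/(1+\kappa_j\Pi_{jj}/2)$ lies between $t_j$ and $d_j$. By Eq. (4), $\lambda_i>\lambda_j>0$ for $i\in S$, $j\notin S$.

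We claim that $\Pi_{ii}<1$ implies $\lambda_i\le\nu$. The test direction is familiar from frame potentials[21]. If $\Pi_{ii}<1$, some $w$ has $Kw=0$ and $w_i\ne0$. Since the eigenspaces of $H$ are orthogonal, we may restrict $w$ to the indices with $\lambda_j=\lambda_i$. Take $V=vw^T$, where $v$ is a unit eigenvector for $\nu$. If $\lambda_i>\nu$, then $v$ is orthogonal to those columns, and Eq. (9) equals $(\nu-\lambda_i)|w|^2<0$. This proves the claim.

Suppose that $\Pi_{ii}<1$ for some $i\in S$. Then $\nu\ge\lambda_i>0$, so $\operatorname{tr}\Pi=N$ and some $j\notin S$ has $K_j\ne0$. This gives $\lambda_j\ge\nu\ge\lambda_i$, a contradiction. Therefore $\Pi$ is the coordinate projector onto $S$. The columns in $S$ form an invertible matrix, and Eq. (8) with $\lambda_i=d_i$ yields Eq. (3). Convergence follows from (F1) and (F2). At $\beta=1$, $d_j=\Lambda_j$, which gives the statement about $W^TW$.

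If all $\kappa_j\ge0$, then $d_j\le t_j$, and Eq. (4) reads $d_i>t_j$. If all $\kappa_j<0$, then $d_j>t_j$, and it reads $t_i>d_j$. In the latter case, choose $i\in S$ with the smallest $t_i$ and $j\notin S$ with the largest $d_j$, and suppose that $d_j>t_i$. We also have $d_j>t_l$ for all $l\notin S$, and $d_k>t_i$ for all $k\in S$. Exchanging $i$ and $j$ therefore preserves the linear stability condition. ∎

**A rotation lemma.** For an $N\times m$ matrix $Q$ with orthonormal columns, define

$$P_{ij}=Q_{ij}^2,\qquad \theta_i=\sum_jP_{ij},\qquad \Phi(Q)=\sum_{i,j}P_{ij}^2-\eta\sum_i\theta_i^2 .$$

**Lemma 1.** *Let $0\le\eta\le\frac12$, or let $m=N$. Suppose that $\Phi$ has zero first derivative and nonpositive second derivative at $Q$ along every curve $e^{t\Omega}Q$ with $\Omega^T=-\Omega$. Then the columns of $Q$ are signed coordinate vectors. Every such matrix is a nondegenerate local maximum.*

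For $m=N$, the penalty is constant and this is Jin's theorem[12], whose proof also uses a large entry. The averaging argument below handles the penalty when all entries are small.

*Proof.* If $m=N$, take $\eta=0$. An entry of modulus one is the only nonzero entry in its row and column, and we may delete both. It then suffices to find a positive second derivative when $m\ge1$ and all $P_{ij}<1$.

Let $Y_{kl}=P_{kl}-\eta\theta_k$. Stationarity says that $R=(Q\circ Y)Q^T$ is symmetric, where $\circ$ is the entrywise product. With $V=\Omega Q$, one quarter of the second derivative is

$$\sum_{k,l}(Y_{kl}+2P_{kl})V_{kl}^2-2\eta\sum_k\Big(\sum_lQ_{kl}V_{kl}\Big)^2+\operatorname{tr}(\Omega^2R).$$

Choose $\Omega=e_iQ_j^T-Q_je_i^T$, where $Q_j$ is column $j$. Then $V_{kl}=\delta_{ki}\delta_{lj}-Q_{kj}Q_{il}$, and

$$\operatorname{tr}(\Omega^2R)=2P_{ij}Y_{ij}-\sum_lP_{il}Y_{il}-\sum_kP_{kj}Y_{kj}.$$

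Write $p=P_{ij}$, $r_i=\sum_lP_{il}^2$, $c_j=\sum_kP_{kj}^2$, $\bar\theta_j=\sum_kP_{kj}\theta_k$, $T=PP^TP$ and $\Pi=QQ^T$. Substitution gives the value

$$\begin{aligned}\Delta_{ij}={}&3p-4p^2+3T_{ij}-r_i-c_j\\&-\eta(1-\theta_i)(\theta_i-\bar\theta_j)-2\eta\Big[p(1-\theta_i)^2+\sum_{k\ne i}P_{kj}\Pi_{ki}^2\Big].\end{aligned} \tag{10}$$

Note that $\sum_{k\ne i}\Pi_{ki}^2=\theta_i(1-\theta_i)$.

First suppose that some entry has $\frac13\le p<1$. Since $T_{ij}\ge p(r_i+c_j-p^2)$ and $r_i+c_j\ge2p^2$, the first line of Eq. (10) is at least $3p(1-p)^2$. For the second line, use

$$\theta_i\ge p,\quad \theta_i-\bar\theta_j\le(1-p)\theta_i,\quad P_{kj}\le1-p\ \ (k\ne i),\quad \theta_i(1-\theta_i)\le\tfrac98p(1-p).$$

These give $\Delta_{ij}\ge(3-\frac{43}8\eta)\,p(1-p)^2>0$.

Now suppose that all $P_{ij}<\frac13$, and sum Eq. (10) with weights $P_{ij}$. The term containing $\bar\theta_j$ contributes $\eta\sum_{i,j}P_{ij}(\theta_i-\bar\theta_j)^2\ge0$. Since $\sum_jP_{ij}P_{kj}\le(r_i+r_k)/2$, the weighted sum of the square brackets is at most

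$$\sum_ir_i\big[(1-\theta_i)^2+\theta_i(1-\theta_i)\big]=\sum_ir_i(1-\theta_i).$$

Also, $T_{ij}\ge P_{ij}^3$ and $\sum_{i,j}P_{ij}(r_i+c_j)=\sum_i(1+\theta_i)r_i$. Therefore

$$\sum_{i,j}P_{ij}\Delta_{ij}\ge\sum_{i,j}P_{ij}^2\big[(1-P_{ij})(1-3P_{ij})+(1-2\eta)(1-\theta_i)\big]>0,$$

so some $\Delta_{ij}$ is positive.

Finally, tangent vectors at $Q=\binom I0$ have the form $\binom{\Omega_1}X$ with $\Omega_1$ antisymmetric. The quadratic term of $\Phi$ is $-2\|\Omega_1\|^2-2(1-\eta)\|X\|^2$, which is negative definite. ∎

**Avoidance of degenerate saddles.**

**Lemma 2.** *Let $L$ be real analytic on a Euclidean space. Let $\mathcal M\subset\mathcal O$ be smooth submanifolds, with $\mathcal M$ compact and of lower dimension. Suppose that near each point of $\mathcal M$, the manifold $\mathcal O$ has coordinates $(y,z)$ with $\mathcal M=\{y=0\}$, and that:*

*(i) On $\mathcal M$, the Hessian of $L$ is positive semidefinite, with kernel equal to the tangent space of $\mathcal O$.*

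*(ii) On $\mathcal O$, the full gradient is $O(|y|^3)$, and $L=L_*+f(y)+O(|y|^5)$ for a constant $L_*$ and a quartic form $f$.*

*(iii) For $y\ne0$, $\nabla f(y)\ne0$ and $\nabla^2f(y)$ is not positive definite.*

*Then the initial states whose gradient trajectories converge to a point of $\mathcal M$ form a null set.*

*Proof.* Work near one point of $\mathcal M$, and add coordinates $\zeta$ normal to $\mathcal O$. By (i) and (ii),

$$\dot\zeta=-B\zeta+o(1)|\zeta|+O(|y|^3),\qquad(\dot y,\dot z)=o(1)|\zeta|+O(|y|^3),$$

where $B$ is positive definite and $o(1)$ is small in a small neighborhood. By (F3), there is a center manifold $\mathcal C=\{\zeta=h(y,z)\}$ of high finite smoothness, with $Dh$ small. The invariance equation $\dot\zeta=Dh\,(\dot y,\dot z)$ gives $h=O(|y|^3)$. Hence $L=L_*+f(y)+O(|y|^5)$ also on $\mathcal C$.

The flow on the invariant manifold $\mathcal C$ is the gradient flow for the induced metric. Thus

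$$\dot y=-C(z)\nabla f(y)+O(|y|^4),\qquad\dot z=O(|y|^3),$$

with $C(z)$ symmetric and positive definite. Put $y=r\omega$ with $|\omega|=1$, and divide the vector field by $r^2$. With $\nu=\omega\cdot C\nabla f(\omega)$, we obtain

$$r'=-\nu r+O(r^2),\qquad\omega'=-C\nabla f(\omega)+\nu\omega+O(r),\qquad z'=O(r). \tag{11}$$

By Taylor's theorem in $y$, this field has a $C^2$ extension across $r=0$.

Consider a nonconstant trajectory in $\mathcal C$ that converges to $(0,z_\infty)$. Along it, $r>0$ and $0<L-L_*=O(r^4)$. Condition (iii) gives $-\dot L\ge cr^6$. Consequently,

$$-\frac d{dt}(L-L_*)^{1/4}\ge c'r^3\ge c''|\dot z|$$

for positive constants $c',c''$. Integration gives $|z-z_\infty|=O(r)$, so the convergence of secants in (F1) implies that $\omega$ converges. Since $r'=O(r)$, the rescaled time is infinite, and the limit is an equilibrium of Eq. (11).

At this equilibrium, $C\nabla f(\omega)=\nu\omega$. Condition (iii) gives $\nu\ne0$, and $r\to0$ forces $\nu>0$. The $\omega$-directions are invariant under the linearization, which acts on them as $\nu I-C\nabla^2f(\omega)$ modulo $\omega$. By (iii), $C\nabla^2f(\omega)$ has a nonpositive eigenvalue. It survives in the quotient, because the eigenvalue of $\omega$ itself is $3\nu>0$. The linearization therefore has an eigenvalue of at least $\nu$.

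By (F2), these trajectories fill a null subset of $\mathcal C$. The constant trajectories $\{y=0\}$ are also null in $\mathcal C$. Their preimage under the submersion in (F3) is null, and it contains every trajectory that stays in the neighborhood and converges there to $\mathcal M$. Cover $\mathcal M$ by finitely many such neighborhoods, and take preimages under the flow at integer times. ∎

**Proof of Theorem 2.** Let $\chi(v)=\int_0^v(w-\sigma(w))\,dw$ and $\varepsilon=\chi^{(4)}(0)\gamma^3/24>0$. Then

$$E=\tfrac12|\mathbf u|^2+\varepsilon\Psi,\qquad\Psi=\sum_i\psi_\gamma(u_i),\qquad\psi_\gamma(u)=\frac{\chi(\gamma u)}{\gamma\varepsilon}.$$

The function $\chi$ vanishes to fourth order at zero, and its derivatives of order two and higher are bounded. Thus $\psi_\gamma\to u^4$ locally with all derivatives as $\gamma\to0$, and each derivative is $O(1+u^4)$ uniformly in $\gamma\le1$. Write $L=L_0+\varepsilon L_{1,\gamma}$. Here $L_0$ is Eq. (7) with $t_j=1$, and

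$$L_{1,\gamma}=\operatorname{Cov}(\tfrac12|\mathbf u|^2,\Psi)-\langle\Psi\rangle+\tfrac\varepsilon2\operatorname{Var}\Psi.$$

In Steps 1–3, constants depend only on $N$, $p_s$ and $c_0$. In particular, independence and evenness give $\langle|\mathbf u|^8\rangle=O(\|K\|^8)$ uniformly in $M$.

*Step 1. Fixed points are uniformly bounded.* Both $2E$ and $\mathbf u\cdot g(\mathbf u)$ equal $(1+O(\gamma))|\mathbf u|^2$. Moreover, $\operatorname{Var}|\mathbf u|^2\ge(2+\kappa)\|H\|^2\ge(2+\kappa)\|K\|^4/N$. Hence

$$\frac d{dt}L(tK)\Big|_{t=1}=\operatorname{Cov}(E,\mathbf u\cdot g)-\langle\mathbf u\cdot g\rangle\ge\Big(\frac{2+\kappa}{2N}-O(\gamma)\Big)\|K\|^4-2\|K\|^2. \tag{12}$$

For small $\gamma$, $L$ is coercive and all fixed points have $\|K\|=O(1)$.

*Step 2. Most columns vanish exactly.* Let $K$ be a second-order point. Freeze $\bar E=\langle E\rangle$, and define

$$F(\mathbf u)=\tfrac12(E(\mathbf u)-\bar E)^2-E(\mathbf u),\qquad\Xi=\langle\nabla^2F(\mathbf u)\rangle=H-I+O(\varepsilon).$$

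Then $\partial L/\partial K_j=\langle s_j\nabla F\rangle$. If $K_j=0$, the Hessian block of that column is $\Xi$. Its cross terms with other columns vanish, because $L$ is even in $K_j$.

The functional $f\mapsto\langle s_jf(s_j)-f'(s_j)\rangle$ vanishes on quadratic polynomials and equals $\kappa_j$ on $s^3$. It vanishes identically if $s_j$ is Gaussian. Apply it to $\nabla F$ as a function of $s_j$. The fourth derivatives of $F-|\mathbf u|^4/8$ are $O(\varepsilon)(1+|\mathbf u|^8)$, so Taylor's theorem and the twelfth-moment bound give

$$\frac{\partial L}{\partial K_j}=\Xi K_j+\tfrac12\kappa_ja_jK_j+O(\varepsilon|K_j|^3),$$

with no error term for a Gaussian source. For a nonzero column, put $v_j=K_j/|K_j|$ and $\xi_j=-\kappa_ja_j/2$. The nonzero kurtoses are bounded away from zero, so

$$\Xi v_j=\xi_j(v_j+O(\varepsilon)),\qquad(\xi_j-\xi_l)\,v_j\cdot v_l=O(\varepsilon)(|\xi_j|+|\xi_l|). \tag{13}$$

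The second relation follows from the symmetry of $\Xi$. For a signal $j$ and a noise source $l$, we have $\xi_j>0\ge\xi_l$, and hence $v_j\cdot v_l=O(\varepsilon)$.

For two nonzero signal columns, replace $(K_j,K_l)$ by $(K_j\cos t+K_l\sin t,\ K_l\cos t-K_j\sin t)$. This preserves $H$, and

$$\frac{d^2L}{dt^2}\Big|_{t=0}=2\kappa\Big[(K_j\cdot K_l)^2-\tfrac14(a_j-a_l)^2\Big]+O(\varepsilon)(a_j+a_l)^2. \tag{14}$$

The first term comes from $L_0$. For the error, expand $\Psi$, $\Psi^2$ and $|\mathbf u|^2\Psi$ to third order in $K_js_j+K_ls_l$. This vector is symmetric and its covariance does not depend on $t$, so the expected Taylor polynomials do not depend on $t$. The remainders and their first two $t$-derivatives have expectation $O((a_j+a_l)^2)$.

Let $c=|v_j\cdot v_l|$ and $\delta=|a_j-a_l|/(a_j+a_l)$. Equation (13) gives $\delta c=O(\varepsilon)$. Since Eq. (14) is nonnegative and $\kappa<0$, we have $(1-\delta^2)c^2\le\delta^2+O(\varepsilon)$. Multiplying by $c^2$ gives $c^4=O(\varepsilon)$.

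Thus every nonzero signal column is nearly orthogonal to every other nonzero column. The number $m$ of nonzero signal columns is therefore at most $N$. If $m=N$, all noise columns vanish. If $m<N$, some signal column is zero, so $\Xi$ is positive semidefinite. Equation (13) then forces all super-Gaussian columns to vanish.

*Step 3. Reduction to $N$ sources.* Take any sequence of second-order points with $\gamma\to0$, allowing $M$ and the noise laws to vary. We prove the required properties for all late terms of a subsequence. By contradiction, this gives a threshold $\gamma_0$ depending only on $N$, $p_s$ and $c_0$.

For a nonzero signal column, $v_j^THv_j=a_j+o(1)$. Equation (13) gives $a_j-1=-\kappa a_j/2+o(1)$, so

$$a_j\to d:=\frac2{m_4-1}>1.$$

Let $\Sigma$ be the sum of $K_jK_j^T$ over Gaussian sources, so that $\Xi\Sigma=0$. Pass to a subsequence on which $m$ is constant, the signal directions converge to the orthonormal columns of a matrix $Q$, and $\Sigma\to\Sigma_*$. Then $\Sigma_*Q=0$ and $\Xi\to\Xi_*=dQQ^T+\Sigma_*-I$.

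The identity $\Xi_*\Sigma_*=0$ makes $\Sigma_*$ a projector. If $m<N$, positive semidefiniteness of $\Xi_*$ gives

$$\Sigma_*=I-QQ^T,\qquad\Xi_*=(d-1)QQ^T.$$

These formulas also hold if $m=N$. For late terms, $\operatorname{rank}\Sigma\ge N-m$ and $\operatorname{rank}\Xi\ge m$. Together with $\Xi\Sigma=0$, this yields

$$\operatorname{rank}\Sigma=N-m,\qquad\ker\Xi=\operatorname{range}\Sigma. \tag{15}$$

In particular, $m=N$ when there is no Gaussian source.

Orthogonal transformations of the Gaussian columns preserve $L$. After one such transformation, exactly $N-m$ of these columns are nonzero. Delete all zero columns. The resulting square matrix $\hat K$ is a second-order point for $m$ signals and $N-m$ Gaussian sources. Along a further subsequence, $\hat K\to RD^{1/2}$, where $D=\operatorname{Diag}[dI_m,I_{N-m}]$ and $R$ is orthogonal with first $m$ columns $Q$.

*Step 4. The limiting rotation.* In this square problem, $L_{1,\gamma}$ converges locally in $C^2$ to

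$$L_1=\operatorname{Cov}\Big(\tfrac12|\mathbf u|^2,\sum_iu_i^4\Big)-\sum_i\langle u_i^4\rangle.$$

The cost $L_0$ is invariant under rotations of the outputs. Hence $L_1$ has zero first derivative and nonnegative second derivative along these rotations at $RD^{1/2}$.

To compute the covariance there, reweight the sources by $\exp(\tau|\mathbf u|^2/2)$ with $\tau\le0$, normalize, and differentiate at zero. Since $|\mathbf u|^2=\sum_jD_{jj}s_j^2$, the sources remain independent and even. Every variance has derivative one. The fourth cumulant of a signal has derivative $\frac d2(m_6-m_4)-6=\kappa-\mu$, and Gaussian sources remain Gaussian. Therefore

$$\langle u_i^4\rangle=3H_{ii}^2+\kappa\sum_{j\le m}K_{ij}^4,\qquad\operatorname{Cov}(\tfrac12|\mathbf u|^2,u_i^4)=6H_{ii}^2+(\kappa-\mu)\sum_{j\le m}K_{ij}^4.$$

Using $H_{ii}=1+(d-1)\theta_i$ and $(d-1)/d=-\kappa/2$, we obtain

$$L_1(RD^{1/2})=\text{const}-\mu d^2\,\Phi(Q),\qquad\eta=\frac{3\kappa^2}{4\mu}. \tag{16}$$

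If $\mu<0$ and $m=N\ge2$, a signed permutation is a nondegenerate maximum of Eq. (16). It cannot arise as such a limit, which proves (c).

From now on, $\mu>0$. If $m=N$ or $\mu\ge\frac32\kappa^2$, Lemma 1 shows that the columns of $Q$ are signed coordinate vectors.

*Step 5. Exact separation.* Assume one of these two conditions. Permuting outputs, changing their signs, and transforming the Gaussian columns, we may assume that $\hat K\to D^{1/2}$. By polar decomposition, we may also assume that its lower right $(N-m)\times(N-m)$ block is symmetric. This condition defines a linear slice complementary to the rotations of the Gaussian columns.

Up to a constant, $L_0$ is a positive definite quadratic form in $\hat K^T\hat K-D$. On the slice, its nearby minima are parametrized by $Q$. The Morse–Bott lemma gives coordinates $(\zeta,z)$ with $L_0=\text{const}+|\zeta|^2$, where $z$ parametrizes $Q$. The fixed-point equations on the slice are

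$$2\zeta+\varepsilon\,\partial_\zeta L_{1,\gamma}=0,\qquad\partial_zL_{1,\gamma}=0.$$

Their left sides converge in $C^1$ to $(2\zeta,\partial_zL_1)$. By Lemma 1, this map has a nondegenerate zero at $D^{1/2}$. For small $\gamma$, there is thus exactly one solution in a fixed neighborhood. Its Hessian on the slice is

$$\begin{pmatrix}2I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon(\partial_z^2L_1+o(1))\end{pmatrix},$$

which is positive definite by taking the Schur complement.

For each diagonal sign matrix $J$, the map $\hat K\mapsto J\hat KJ$ preserves the cost, the slice and $D^{1/2}$. By uniqueness, the solution is diagonal. If $m=N$, permutation symmetry makes it $\rho I$.

For $m=N$, restoring the zero columns gives a fixed point of the full problem, by evenness. The extra Hessian blocks are $\Xi=(d-1)I+o(1)$, so the full Hessian is positive definite. Thus the second-order points with $m=N$ are exactly the states (6), and they are exponentially stable.

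*Step 6. States that retain Gaussian noise.* Let $K^0$ be any second-order point with $m<N$. Let $S$ index its nonzero signal columns, and let $Z$ index all other non-Gaussian sources. The set $Z$ contains a signal. Define

$$\mathcal O=\Big\{K:\ K_j=K_j^0\ (j\in S),\ \ \sum_{j\notin S}K_jK_j^T=\Sigma\Big\},\qquad y=(K_j)_{j\in Z},$$

and let $\mathcal M=\mathcal O\cap\{y=0\}$. The manifold $\mathcal O$ is the orbit of $K^0$ under orthogonal transformations of the columns outside $S$, and $\mathcal M$ is its orbit under those of the Gaussian columns. Near $\mathcal M$, the vectors $y_j$ vary freely in $\operatorname{range}\Sigma$, with the Gaussian columns compensating. They can therefore be completed to coordinates $(y,z)$ on $\mathcal O$.

Let $\tilde L$ be the cost obtained by making the sources in $Z$ Gaussian. Their first three moments are unchanged, so $L-\tilde L$ vanishes to fourth order in those columns. Thus $K^0$ is critical for $\tilde L$. By rotational invariance, $\tilde L$ is constant and has zero gradient on all of $\mathcal O$. Taylor expansion now gives, on $\mathcal O$,

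$$\nabla L=O(|y|^3),\qquad L=L(K^0)+f(y)+O(|y|^5),\qquad f(y)=\sum_{j\in Z}\kappa_jq(y_j).$$

Here $q(v)=\frac1{24}\langle\nabla^4F(\mathbf u)\rangle[v,v,v,v]$ is evaluated at $K^0$. It is the same throughout $\mathcal M$, because the output law is the same.

The coefficients of $q$ differ from those of $|v|^4/8$ by $O(\varepsilon)$, uniformly in $M$. For small $\gamma$, $q$ is therefore convex and positive away from zero. It follows that $\nabla f(y)\ne0$ for $y\ne0$. Because $Z$ contains a signal, $f$ takes negative values and $\nabla^2f$ always has a negative semidefinite diagonal block.

Hence $K^0$ is not a local minimum. The states (6) have equal cost by symmetry, and $L$ is coercive, so they are global minima. This proves (a).

For (b), the assumptions make $L$ analytic. With $\sigma=\sin$, exponential moments dominate the integrands for complex $K$ near any real point. With $\sigma=\tanh$, bounded sources keep the outputs in a strip where $\log\cosh(\gamma u)$ is holomorphic. Almost every trajectory therefore converges to a second-order point. Without Gaussian noise, $m=N$ and the proof is complete.

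With Gaussian noise, Step 5 applies to every $m$. Its uniqueness statement shows that the second-order points with $m<N$ form finitely many manifolds $\mathcal M$. Put $r=N-m$. By Step 5, the square block contributes $r(r-1)/2$ dimensions to the Hessian kernel. By Eq. (15), each deleted column contributes $r$. The total is

$$\tfrac12r(r-1)+r(M-N)=\dim\mathcal O.$$

The kernel contains the tangent space of $\mathcal O$, because $L$ and $\tilde L$ have the same Hessian on $\mathcal M$. The two spaces thus coincide. All hypotheses of Lemma 2 hold, and they are preserved by the linear change from $K$ to $W$. Each $\mathcal M$ attracts only a null set, which proves (b). ∎

**Generalized Gaussian signals.** Let the signal exponent be $\alpha\in(2,\infty]$, where $\infty$ denotes the uniform law. With $G_k=\Gamma(1+k/\alpha)$,

$$m_4=\frac95\frac{G_5G_1}{G_3^2},\qquad m_6=\frac{27}7\frac{G_7G_1^2}{G_3^3}.$$

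Since $(\log\Gamma)''$ is positive and decreasing, $1\le G_7G_3/G_5^2\le G_5G_1/G_3^2$. Therefore

$$m_4\ge\tfrac95,\qquad m_6\le\tfrac{125}{189}m_4^3. \tag{17}$$

For finite $\alpha$, put $\delta=2/\alpha\in(0,1)$. The function

$$h(t)=\frac{\Gamma(t+\delta)}{\Gamma(t)}=\frac\delta{\Gamma(1-\delta)}\int_0^1(1-v^t)\,v^{\delta-1}(1-v)^{-1-\delta}\,dv$$

is strictly concave, with $h(0)=0$. We have $m_4=h(3/\alpha)/h(1/\alpha)$ and $m_6/m_4=h(5/\alpha)/h(1/\alpha)$. Hence $m_4<3$ and $m_6\le m_4(2m_4-1)$. This gives $\mu\ge3-m_4$, which is at least $\frac32\kappa^2$ when $m_4\ge\frac73$.

For $\frac95\le m_4\le\frac73$, Eq. (17) gives

$$(m_4-1)\big(\mu-\tfrac32\kappa^2\big)\ge m_4^2+3m_4-3-\tfrac{125}{189}m_4^3-\tfrac32(3-m_4)^2(m_4-1).$$

The second derivative of the right side is $23-\frac{817}{63}m_4<0$ on this interval. Its endpoint values are $48/875$ and $112/729$, so it is positive throughout. ∎

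**Proof of the Corollary.** The PCA term is a fixed quartic polynomial in $K$. Thus Eq. (12) gives coercivity and a uniform bound on fixed points for small $\beta$. Any limit of second-order points as $\beta\to0$ is a second-order point at $\beta=0$. Without Gaussian sources, it is one of the finitely many states (6), whose Hessians are positive definite.

The implicit function theorem gives a unique fixed point near each of these states. It lies at distance $O(\beta)$ and has a positive definite Hessian. These are therefore all the second-order points, and (F1) and (F2) give convergence.

If $A^TA$ is diagonal, changing the sign of any row or column of $K$ preserves $L$. By uniqueness, the perturbed point is fixed by every combination of sign changes that fixes the unperturbed point. It therefore has the same pattern of zero entries. ∎

**Proof of Theorem 3.** The argument is of Cramér–Rao type. First let all $\tau_j=1$, and put $\alpha_j=\alpha$ for the sources that follow $p_0$. Let $\phi_j=-p_j'/p_j$ be the score of source $j$. The variable $s_j\phi_j(s_j)/\alpha_j$ has a gamma law with shape $1/\alpha_j$ and unit scale. Hence

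$$\langle s_j\phi_j\rangle=1,\qquad\operatorname{Var}(s_j\phi_j)=\alpha_j.$$

Both $s^2$ and $\phi_j'(s)$ are nondecreasing in $|s|$, so their covariance is nonnegative. Thus

$$J_j:=\langle\phi_j^2\rangle=\langle\phi_j'\rangle\le\langle s_j^2\phi_j'\rangle=\alpha_j-1,$$

with strict inequality if $\alpha_j>2$. In particular, $J_j+1<\alpha$ for every $j$.

Let $\Pi$ project onto the row space of $K$, and define

$$T=\sum_{j,l}\Pi_{jl}\,\phi_j(s_j)s_l-\operatorname{tr}\Pi.$$

This variable has mean zero. Integration by parts, $K\Pi=K$, and homogeneity of $E$ give

$$\langle TE\rangle=\langle(\Pi\mathbf s)\cdot\nabla_{\mathbf s}E\rangle=\langle\mathbf u\cdot g(\mathbf u)\rangle=\alpha\langle E\rangle.$$

Independence and evenness give

$$\operatorname{Var}T=\sum_j\alpha_j\Pi_{jj}^2+\sum_{j<l}(J_j+J_l+2)\Pi_{jl}^2\le\alpha\|\Pi\|^2\le\alpha N. \tag{18}$$

Completing the square, we obtain

$$L=\tfrac12\operatorname{Var}(E-T/\alpha)-\frac{\operatorname{Var}T}{2\alpha^2}\ge-\frac N{2\alpha}.$$

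Equality in Eq. (18) requires $\Pi$ to be the coordinate projector onto a set $S$ of $N$ sources that follow $p_0$. Equality in the bound on $L$ also requires $E-T/\alpha$ to be constant. By continuity and evaluation at zero,

$$\sum_i|(K\mathbf s)_i|^\alpha=\sum_{j\in S}|s_j|^\alpha\qquad\text{for all }\mathbf s.$$

Differentiating twice in $s_l$ at $\mathbf s=e_j$, for distinct $j,l\in S$, gives $\sum_i|K_{ij}|^{\alpha-2}K_{il}^2=0$. The $N$ nonzero columns therefore have disjoint supports. Each has one nonzero entry, of modulus one. Conversely, such a matrix gives $\langle E\rangle=\operatorname{Var}E=N/\alpha$ and attains the bound.

For random scales, set $\tau_j=1$ on the sources that follow $p_0$, and condition on all $\tau_j$. By the law of total variance, $L(K)$ is at least the mean of the preceding cost at $K\operatorname{Diag}[\tau_j]$. The bound follows. Equality requires $K\operatorname{Diag}[\tau_j]$ to have the form just found almost surely. Each $\tau_j$ is nonzero with positive probability, so $K$ has that form too. ∎
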